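# Secant Metrics Can Make the Quasi-Newton Primal-Dual Algorithm with Line Search Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton metrics bring curvature information into primal-dual splitting at low cost. The line search method of Wang, Fadili and Ochs converges when the increases of its metric are summable, a condition that quasi-Newton updates do not enforce. We show that this condition cannot be dropped for any update satisfying the secant equation, whatever its memory. For any fixed parameters and any non-degenerate safeguard interval, we construct a problem with one primal variable whose smooth term has condition number arbitrarily close to one. With the smallest admissible trial steps, the method diverges geometrically from every point of the domain other than the solution. A second example defeats every admissible choice of trial steps. It fits within the safeguards proposed for the method if the backtracking factor is at least $0.7$, and within sufficiently wide safeguards if the factor exceeds $1/3$. Both examples cover the accelerated variant and make the ergodic gap unbounded. The smooth term can be taken real analytic if an arbitrarily small ball of starting points is excluded.

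## 1 Introduction

First order methods owe their place in large scale optimization to cheap iterations, and they pay for it by ignoring curvature. Quasi-Newton methods recover some of that curvature from differences of gradients. In strongly convex minimization this carries little risk. Once the eigenvalues of the metric are kept in a fixed positive interval, a descent line search guarantees convergence, however the metric changes.

Saddle point problems offer no objective that decreases along the iteration. Their analysis rests on a distance to the solution, and this distance changes with the metric. Convergence theorems therefore require the changes to be summable.

Wang, Fadili and Ochs [1] combine a quasi-Newton metric with the primal-dual line search of Malitsky and Pock [2]. Under a summability condition they prove convergence, an ergodic rate $O(1/N)$, and an accelerated rate $O(1/N^2)$. They point out that their L-BFGS metric does not guarantee the condition, and they report convergence nonetheless. It is natural to hope that the condition is an artifact of the proof. A quasi-Newton metric is tied to a fixed convex function by the secant equation, its spectrum is safeguarded, and every step passes a test in that metric.

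We show that these three properties together do not suffice. Our results are the following.

1. **No non-degenerate safeguard interval is narrow enough.** With the smallest admissible trial steps, every secant update can diverge geometrically from every starting point in the domain except the solution. The condition number of the smooth term can be arbitrarily close to one (Theorem 4.1).
2. **No choice of trial steps helps.** For backtracking factors $\mu\ge0.7$ and the safeguards proposed in [1], a single problem produces this divergence for all admissible trial steps. With sufficiently wide safeguards, $\mu>1/3$ is enough (Theorem 4.2).
3. **Averaging and acceleration do not help.** Both theorems cover the ergodic gap and the accelerated variant. Under summability, the constant in the ergodic rate must depend exponentially on the total permitted increase of the metric (Corollary 4.3).

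### 1.1 Related Work

**Variable metric splitting.** Summability conditions underlie the analysis of Combettes and Vũ [6] and later work on adaptive and learned primal-dual metrics [7, 8]. The low-rank proximal calculus of [5] was carried over to monotone inclusions and to the primal-dual method of [3] in [4]. Algorithm 2 of [4] avoids summability by adding a relaxation step. Our results concern the method of [1], which has no such step. We know of no earlier published divergence result for it with secant metrics.

**Failure of quasi-Newton methods.** BFGS with Wolfe steps converges on smooth strongly convex functions [9], and the classical counterexamples [10, 11] are non-convex. Liu et al. [12] recently constructed a non-convergent DFP run with Wolfe steps and a Hessian close to the identity. The example closest to ours is due to Burdakov, Dai and Huang [13]. They give a strongly convex function of one variable on which the secant method, without line search, has a four-cycle. Such behavior needs a condition number of at least two, since below that value every secant step contracts the error. These works exhibit particular runs. Our examples apply to all secant updates and all non-optimal starting points in the domain at once. Unbounded growth matters here, because a bounded cycle need not contradict an ergodic rate.

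**Techniques.** We use a Bregman distance as an energy, as in mirror descent [14], and average its change over one oscillation. The sawtooth in our first example is inspired by ratchets in physics [15]. Lemma A.1 adapts the summation by parts behind the Kusmin–Landau inequality [16].

## 2 Problem Setup: Saddle points and the primal-dual gap

As in [1], consider

$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=\langle Kx,y\rangle+g(x)+h(x)-f^*(y). \tag{1}
$$

The spaces are Euclidean and $K$ is linear. The functions $g$ and $f^*$ are proper, lower semi-continuous and convex, and $g$ is $\gamma$-strongly convex with $\gamma\ge0$. The function $h$ is convex with Lipschitz gradient. If $h$ is strongly convex, its *condition number* is the ratio of the Lipschitz constant to the strong convexity modulus.

For a saddle point $(\hat x,\hat y)$, the primal-dual gap is $\mathcal G(x,y)=\mathcal L(x,\hat y)-\mathcal L(\hat x,y)$.

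## 3 The quasi-Newton Primal-Dual Algorithm with a Secant Metric

The *parameters* of the method are

$$
\mu\in(0,1),\quad \delta\in(0,1],\quad \sigma_0,\theta_0,\beta_0>0,\quad \gamma\ge0,\quad C_\theta\ge1,
$$

the safeguards $0\le\alpha<C_M<\infty$, and an initial metric $M_1$ with spectrum in $(\alpha,C_M]$.

**Algorithm 1** ([1]). Start from $x^1\in X$ and $y^0\in\operatorname{dom}f^*$. For $k=1,2,\dots$:

(i) Compute the metric $M_k$ and
$$\beta_k=\beta_{k-1}/\min\{1+\gamma\beta_{k-1}\sigma_{k-1}/C_M,\ C_\theta\}.$$

(ii) Set $y^k=\operatorname{prox}_{\sigma_{k-1}f^*}(y^{k-1}+\sigma_{k-1}Kx^k)$.

(iii) Choose a *trial step*
$$\bar\sigma_k\in\Big[\tfrac{\beta_{k-1}}{\beta_k}\sigma_{k-1},\ \sqrt{1+\theta_{k-1}}\,\tfrac{\beta_{k-1}}{\beta_k}\sigma_{k-1}\Big].$$
Try $\sigma_k=\mu^i\bar\sigma_k$ for $i=0,1,\dots$, with $\theta_k=\sigma_k/\sigma_{k-1}$, $\tau_k=\beta_k\sigma_k$, $\bar y^k=y^k+\theta_k(y^k-y^{k-1})$ and
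$$x^{k+1}=\arg\min_x\ g(x)+\langle K^*\bar y^k+\nabla h(x^k),x\rangle+\tfrac1{2\tau_k}\|x-x^k\|_{M_k}^2 .$$
Accept the first value for which $s_k=x^{k+1}-x^k$ satisfies
$$
\tau_k\sigma_k\|Ks_k\|^2+2\tau_k\big(h(x^{k+1})-h(x^k)-\langle\nabla h(x^k),s_k\rangle\big)\le\delta\|s_k\|_{M_k}^2. \tag{2}
$$

If $\gamma=0$ or $C_\theta=1$, then $\beta_k$ is constant and this is the basic method. Otherwise it is the accelerated method of [1, Theorem 4.4].

A *secant metric* starts from any update with $\tilde M_{k+1}s_k=\nabla h(x^{k+1})-\nabla h(x^k)$ and applies the safeguard

$$
M_{k+1}=\min\big\{(C_M-\alpha)/\|\tilde M_{k+1}\|,\ 1\big\}\,\tilde M_{k+1}+\alpha I .
$$

The update is skipped if $s_k=0$. This is formula (17) of [1] with the weights $\gamma_1=\gamma_2=1$ specified there, alongside the values $\alpha=0.01$ and $C_M=50$.

For $X=\mathbb R$ and strongly convex $h$, the secant equation leaves no freedom:

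$$
M_{k+1}=\alpha+\min\Big\{\frac{h'(x^{k+1})-h'(x^k)}{x^{k+1}-x^k},\ C_M-\alpha\Big\}. \tag{3}
$$

A one-dimensional example therefore covers BFGS, SR1, DFP, the Barzilai–Borwein scalings, and L-BFGS with any memory and any initial scaling. The cap in (3) never alters the slope in our examples, so $\alpha=0$ gives the updates without safeguards.

## 4 Divergence Analysis of Algorithm 1

The theorems of [1] rest on the following condition.

**Assumption 1.** The metrics are uniformly positive definite and uniformly bounded, and $M_{k+1}\preceq(1+\eta_k)M_k$ with $\eta_k\ge0$ and $\sum_k\eta_k<\infty$.

Put $S_N=\sum_{k=1}^N\sigma_k$ and

$$
\bar X^N=\frac1{S_N}\sum_{k=1}^N\sigma_kx^{k+1},\qquad
\bar Y^N=\frac{\sigma_1\theta_1y^0+\sum_{k=1}^N\sigma_k\bar y^k}{\sigma_1\theta_1+S_N}.
$$

For the basic method under Assumption 1, Theorems 4.2 and 4.3 of [1] state that the iterates are bounded, that their cluster points are saddle points, and that

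$$
\mathcal G(\bar X^N,\bar Y^N)\le \frac{D\,\mathcal E_1}{S_N},\qquad D=\prod_k(1+\eta_k). \tag{4}
$$

Here $\mathcal E_1$ is determined by the saddle point and the first iteration. For the accelerated method, Theorem 4.4 of [1] gives $\|x^N-\hat x\|=O(1/N)$ and a gap of order $O(1/N^2)$.

We say that a run *diverges geometrically* if

$$
\liminf_{N}\|(x^N,y^N)\|^{1/N}>1,\qquad
\limsup_{N}\|x^N\|^{1/N}>1,\qquad
\limsup_{N}\mathcal G(\bar X^N,\bar Y^N)^{1/N}>1 .
$$

**Theorem 4.1.** *Fix any parameters, any $\bar\kappa>1$ and any $r_0\ge0$. There is a problem (1) with $X=\mathbb R$, $Y=\mathbb R^2$, a unique saddle point, and a strongly convex $h$ of condition number at most $\bar\kappa$, with the following property. Algorithm 1 with a secant metric and the smallest trial steps $\bar\sigma_k=\beta_{k-1}\sigma_{k-1}/\beta_k$ diverges geometrically whenever*

$$\|(x^1,y^0)-(\hat x,\hat y)\|>r_0. \tag{5}$$

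*If $r_0>0$, then $h$ can be chosen real analytic with Lipschitz second derivative.*

See Section B.4 for the proof. The theorem allows $C_M/\alpha$ to be arbitrarily close to one. The only safeguard of this form that guarantees convergence is thus $C_M=\alpha$, which makes the metric constant.

The next result allows arbitrary trial steps, even ones chosen with full knowledge of the problem.

**Theorem 4.2.** *For every $\mu\in(1/3,1)$ there is a number $\kappa_\mu$, with $\kappa_\mu=4900$ for $\mu\ge0.7$, such that the following holds. Fix any parameters with backtracking factor $\mu$ and $C_M>\kappa_\mu\alpha$, and any $r_0\ge0$. There is a problem (1) with $X=\mathbb R$, $Y=\mathbb R^2$, a unique saddle point and a strongly convex $h$, on which every run of Algorithm 1 with a secant metric that satisfies (5) diverges geometrically. If $r_0>0$, then $h$ can be chosen real analytic with Lipschitz second derivative.*

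See Section B.5 for the proof. The safeguards of [1] have $C_M/\alpha=5000$.

One can enforce Assumption 1 by freezing the metric after finitely many iterations. The factor $D\le\exp(\sum_k\eta_k)$ in (4) then reflects a real cost.

**Corollary 4.3.** *Fix any parameters of the basic method. There are a problem and a starting point with the following property. If (4) holds for all metric sequences in $[\alpha,C_M]$ that satisfy Assumption 1, with $D$ replaced by $\Psi(\sum_k\eta_k)$, then $\limsup_{s\to\infty}s^{-1}\log\Psi(s)>0$.*

See Section B.6 for the proof.

## 5 Constructing the Examples

**The problems.** A *profile* is a function $m:\mathbb R\to[1,\kappa]$, where $\kappa\alpha<C_M$. Put

$$
P(x)=\int_0^xm(\xi)\,d\xi,\qquad V(x)=\int_0^x\xi\,m(\xi)\,d\xi,\qquad \lambda=\min\{M_1,C_M/\kappa\}.
$$

Then $\alpha<\lambda\le M_1\le\kappa\lambda\le C_M$. Let $h_0$ be a primitive of $\lambda P(x)-\alpha x$. Let $h$ be its convolution with a centered Gaussian of standard deviation $\ell\ge0$, so that $h=h_0$ for $\ell=0$. We have

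$$
\lambda-\alpha\le h''\le\kappa\lambda-\alpha\quad\text{a.e.},\qquad |h'-h_0'|\le C_M\ell. \tag{6}
$$

For $\ell>0$, the function $h$ is real analytic and $h'''$ is bounded.

For small $\omega>0$, set $c=\max\{\omega^{-2}\sqrt{\lambda\beta_0},\ \omega\sigma_0^{-1}\sqrt{\lambda/\beta_0}\}$ and

$$
Kx=cx\,\big(1,\sqrt{\delta/\omega^2-1}\big),\qquad g(x)=\tfrac\gamma2x^2,\qquad f^*=\text{indicator of }\mathbb R\times\{0\}.
$$

The primal problem is to minimize $g+h$ subject to $cx=0$. The second row of $K$ acts as an inactive constraint, visible only to the test (2). The unique saddle point is $\hat x=0$, $\hat y=(-h'(0)/c,0)$.

**The profiles.** For Theorem 4.1 we use the *sawtooth*

$$
m(x)=\exp\big(\varepsilon(1-\{\rho^{-1}\log|x|\})\big),\qquad \rho=\omega^{3/4},\quad\kappa=e^\varepsilon,
$$

where $\{\cdot\}$ is the fractional part and $0<\varepsilon\le1$.

For Theorem 4.2 we use the *plateau profile*, with constants $R\ge2$, $q>1$ and $1<B<B'<q^2$. It equals $R^2$ on the plateau $[1,B]$, decreases affinely to $1$ on the ramp $[B,B']$, and equals $1$ on the floor $[B',q^2)$. It is extended by $m(-qx)=m(x)$. Here we set $\kappa=R^2$ and $\rho=1$. The value $m(0)$ is irrelevant in both cases.

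**Conventions.** Constants in $C$, $O(\cdot)$ and $\asymp$ may depend on the parameters and on $\varepsilon$ or $R,q,B,B'$. Unless stated otherwise, they do not depend on $\omega$, $\ell$ or the run. The symbol $o(1)$ refers to $\omega\to0$, uniformly in $\ell$ and the run.

With $Q=e^\rho$ and $Q=q^2$ respectively, both profiles satisfy

$$
m(Qx)=m(x),\qquad \int_{0<|\xi|\le a}|\xi|\,|dm(\xi)|\le Ca/\rho\quad(a>0). \tag{7}
$$

The second property follows by summing a geometric series over the periods.

**The dynamics.** Write $x_k=x^k$, let $y_k$ be the first component of $y^k$, and define

$$
v_k=\sqrt{\beta_k/\lambda}\;y_k,\qquad t_k=c\sigma_k\sqrt{\beta_k/\lambda},\qquad m_k=M_k/\lambda\in[1,\kappa],
$$
$$
u_k=m_ks_k,\qquad z_k=(x_k,v_k),\qquad E_k=V(x_k)+\tfrac12v_k^2\asymp|z_k|^2 .
$$

An index $k\ge2$ is *regular* if $\omega^3|z_k|>\ell$. For $\ell=0$ this just means $z_k\ne0$.

**Lemma 5.1.** *Let $\omega$ be small. For all $k\ge1$,*

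$$
t_k\ge\min\{t_{k-1},\,\mu(1-\omega)\omega\sqrt{m_k}\}\ge\mu(1-\omega)\omega,\qquad t_k\le\omega\sqrt{m_k}\ \text{ if }s_k\ne0. \tag{8}
$$

*At a regular index, $t_k\asymp\omega$, $\beta_k/\beta_{k+1}=1+O(\omega^3)$, and*

$$u_k=-t_k(v_k+t_kx_k)+O(\omega^3|z_k|), \tag{9}$$
$$v_{k+1}=v_k+t_kx_{k+1}+O(\omega^3|z_k|), \tag{10}$$
$$m_{k+1}s_k=P(x_{k+1})-P(x_k)+O(\omega^3|z_k|), \tag{11}$$
$$E_{k+1}-E_k=\Pi_k-\Delta_k+O(\omega^3E_k), \tag{12}$$

*where*

$$
\Pi_k=x_{k+1}u_k\Big(\frac{m_{k+1}}{m_k}-1\Big),\qquad
\Delta_k=\int_{x_k}^{x_{k+1}}(x_{k+1}-\xi)\,m(\xi)\,d\xi+\tfrac12t_k^2x_k^2\ge0 .
$$

The term $\Delta_k$ is the usual dissipation of the method. The term $\Pi_k$ appears because the metric measures the curvature of the previous step. Our profiles make it dominate on average.

By (9) and (10), a regular index satisfies $|z_{k+1}-z_k|=O(\omega|z_k|)$ and

$$x_kv_{k+1}-v_kx_{k+1}=t_k(x_k^2+v_k^2/m_k)+O(\omega^2|z_k|^2).$$

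So the polar angle of $z_k$ increases by an amount $\asymp\omega$. A *revolution* is a stretch of regular indices from one crossing of the positive $v$-axis to the next. It has $\asymp1/\omega$ steps, during which $|z_k|$ changes by a bounded factor.

Let $E$ and $E'$ be the initial and final energies of a revolution. Relations (8)–(12) are invariant under $z\mapsto Qz$. When estimating $E'/E$, we may therefore *normalize* to $E\in[1,Q^2)$. Put

$$w(x)=\sqrt{2(E-V(x))_+}.$$

**Lemma 5.2.** *In a normalized revolution, $\sum_k(|\Pi_k|+\Delta_k)=O(\omega/\rho)$ and $|v_k|=w(x_k)+o(1)$. For fixed $\nu>0$, the indices with $\min\{|x_k|,|v_k|\}\le\nu$ contribute at most $(C\nu+o(1))\,\omega/\rho$ to this sum, with $C$ independent of $\nu$.*

**Lemma 5.3.** *Fix a small $\omega$ and a class of runs. Suppose there is $b>0$ such that, for every $\ell$, whenever such a run stays regular through its first $n$ revolutions, these multiply the energy by at least $\frac12e^{bn}$. Then all runs of the class that satisfy (5) diverge geometrically, provided $\ell=0$ when $r_0=0$, and $\ell>0$ is sufficiently small when $r_0>0$.*

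Sections B.1–B.3 contain the proofs of these lemmas.

## 6 Conclusion

The secant equation, spectral safeguards and the line search cannot replace Assumption 1, even with full memory and a nearly quadratic smooth term. A general guarantee needs a further restriction on the metric or a change in the iteration, such as the relaxation step of [4].

Our examples are worst-case constructions. They use a large $\|K\|$, their growth rates are small, and they say nothing about the particular imaging problems in [1]. We do not treat the weight $\gamma_2=0.99$ used in those experiments, which breaks the secant equation. We also leave open whether suitable growing trial steps can stabilize the method when $\mu\le1/3$ or $C_M/\alpha\le\kappa_\mu$.

## A Preliminaries

We need to know that a rotation whose angle sweeps once around the circle remains almost equidistributed under arbitrary small perturbations. Write $e(s)=\exp(2\pi\mathrm is)$.

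**Lemma A.1.** *Let $d$ be continuous and $1$-periodic, with Fourier coefficients $|\hat d(j)|\le A/j^2$ for $j\ne0$. Fix $\zeta>0$ and a sign. Suppose that*

$$\phi_{i+1}-\phi_i\equiv\vartheta\pm i/n+\xi_i\pmod 1,\qquad|\xi_i|\le\zeta\qquad(0\le i<n).$$

*Then, with an absolute constant $C$,*

$$\Big|\frac1n\sum_{i<n}d(\phi_i)-\int_0^1d\Big|\le A\big(C\zeta^{3/4}+o(1)\big)\qquad(n\to\infty),$$

*uniformly in $\vartheta$, $\phi_0$ and $(\xi_i)$.*

*Proof.* Fix $j\ge1$ and put $b=j\zeta$. We claim that

$$\Big|\frac1n\sum_{i<n} e(j\phi_i)\Big|\le Cb^{3/4}+o(1).$$

This is trivial for $b\ge1/4$, so let $b<1/4$. Put $\vartheta_i=\vartheta\pm i/n$. Define $\chi(s)=1/(e(js)-1)$ if $\operatorname{dist}(js,\mathbb Z)\ge b$, and $\chi(s)=0$ otherwise.

The proportion of indices with $\chi(\vartheta_i)=0$ is $2b+o(1)$. For the others,

$$e(j\phi_i)=\chi(\vartheta_i)\big(e(j\phi_{i+1})-e(j\phi_i)\big)+O\big(b|\chi(\vartheta_i)|\big).$$

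The function $\chi$ has bounded variation on a period. By summation by parts, the first terms have a sum that is bounded independently of $n$. Moreover,

$$\frac1n\sum_{i<n}|\chi(\vartheta_i)|\to\int_0^1|\chi|\le\tfrac12\log(1/b)$$

uniformly in $\vartheta$. The claim follows from $b+b\log(1/b)\le Cb^{3/4}$.

Now expand $d$ in its Fourier series. Dominated convergence and $\sum_j j^{-5/4}<\infty$ give the result. ∎

## B Collection of Proofs

### B.1 Proof of Lemma 5.1

The choice of $c$ gives $t_0\ge\omega$ and $\tau_k\le\omega^2t_k$, also for trial values. A trial with zero displacement passes (2). Any other trial passes exactly when

$$t_k^2/\omega^2+\tau_k\chi/(\delta\lambda)\le m_k,$$

where $\chi\in[0,C_M]$ is a weighted mean of $h''$. This gives the upper bound in (8). It also shows that, for small $\omega$, every trial with $t_k\le(1-\omega)\omega\sqrt{m_k}$ passes. The first trial value of $t_k$ is at least $\sqrt{\beta_{k-1}/\beta_k}\,t_{k-1}\ge t_{k-1}$. The lower bounds in (8) follow.

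The updates read

$$
y_{k+1}=y_k+c\sigma_kx_{k+1},\qquad
M_ks_k=-\tau_k\big(c(y_k+c\sigma_kx_k)+h'(x_k)+\gamma x_{k+1}\big). \tag{13}
$$

If $s_{k-1}=s_k=0$, then (13) forces $x_k=0$ and $cy_k=-h'(0)$. In that case $|z_k|\le\ell$, so $k$ is not regular. Next, $\theta_k\le C_\theta\sqrt{1+\theta_{k-1}}$ yields $\theta_k\le\max\{\theta_0,1+C_\theta^2\}$ by induction. Since $t_k\le\theta_kt_{k-1}$, the bound (8) at $k$ or at $k-1$ gives $t_k\asymp\omega$ for regular $k$.

Hence $\tau_k=O(\omega^3)$ and $\beta_k/\beta_{k+1}=1+O(\omega^3)$. By (6), $|h'(x_k)|=O(|z_k|)$. Now (13) gives (9) and (10), while (3) and (6) give (11).

Finally,

$$V(x_{k+1})-V(x_k)=x_{k+1}\big(P(x_{k+1})-P(x_k)\big)-\int_{x_k}^{x_{k+1}}(x_{k+1}-\xi)m(\xi)\,d\xi,$$

and (9), (10) imply

$$\tfrac12(v_{k+1}^2-v_k^2)=-x_{k+1}u_k-\tfrac12t_k^2x_k^2+O(\omega^3|z_k|^2).$$

Adding these and using (11) proves (12). ∎

### B.2 Proof of Lemma 5.2

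We have $|z_k|\asymp1$ and $\Delta_k=O(\omega^2)$. Because the angle advances by $\asymp\omega$, there are $O(1+\nu/\omega)$ indices with $\min\{|x_k|,|v_k|\}\le\nu$. This settles the terms $\Delta_k$.

Fix a large constant $C_1$. There are $O(1)$ indices with $\min\{|x_k|,|v_k|\}\le C_1\omega$, and each has $\Pi_k=O(\omega^2)$.

At every other index, $s_{k-1}$ and $s_k$ have the sign of $-v_k$ and size $\asymp\omega|v_k|$. On the interval $I_k$ between $x_{k-1}$ and $x_{k+1}$ we have $|\xi|\ge|x_{k+1}|/2$. Applying (11) at $k-1$ and $k$ gives

$$|\Pi_k|=|x_{k+1}s_k|\,|m_{k+1}-m_k|\le C\omega|v_k|\int_{I_k}|\xi|\,|dm(\xi)|+O(\omega^3).$$

Within each quadrant, $x_k$ is monotone along these indices, so the intervals $I_k$ have bounded overlap. Both bounds on the sums now follow from (7). By (12), $E_k=E+o(1)$, and therefore $|v_k|=w(x_k)+o(1)$. ∎

**Passes.** We record a consequence for both main proofs. For small fixed $\nu$, the set

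$$J=\{x:|x|\ge\nu,\ w(x)\ge\nu\}$$

consists of two intervals. A revolution traverses each of them monotonically, once outward ($|x_k|$ increasing) and once inward. We call these four traversals *passes*. On a pass, and at the indices adjacent to it, (9) and (11) give

$$
u_k=-t_kv_k(1+O(\omega)),\qquad |s_k|\asymp\omega,\qquad m_{k+1}=\frac1{s_k}\int_{x_k}^{x_{k+1}}m+O(\omega^2). \tag{14}
$$

The product $x_{k+1}u_k$ is positive on outward passes and negative on inward passes. Error terms on passes may depend on $\nu$, but the constant in every term $C\nu$ does not. We always fix $\nu$ before letting $\omega\to0$.

### B.3 Proof of Lemma 5.3

In this proof, constants may depend on $\omega$, but not on $\ell$.

We first run (13) backwards. Since $\sigma_1$ is bounded and $\beta_2\ge\beta_0/C_\theta^2$, we have $|y_1|\le C|z_2|$. If $s_1=0$, then $x_1=x_2$. Otherwise $t_1\le\omega\sqrt\kappa$, and (13) gives $|x_1|\le C(|z_2|+\ell)+|x_1|/2$. Together with $y_0=y_1-c\sigma_0x_1$ and $\|\hat y\|\le C\ell$, this shows

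$$\|(x^1,y^0)-(\hat x,\hat y)\|\le C(|z_2|+\ell). \tag{15}$$

If the indices $2,\dots,k-1$ are regular, then $|z_k|\ge|z_2|/C_2$ for a constant $C_2\ge1$. Indeed, the hypothesis controls the complete revolutions, and each of the two incomplete ones costs a bounded factor. By (5) and (15), the stated choice of $\ell$ ensures $\omega^3|z_2|>C_2\ell$. By induction, all indices are regular. Hence $\liminf_k|z_k|^{1/k}>1$.

We have $|y_k|\ge\sqrt{\lambda/\beta_0}\,|v_k|$. Every revolution contains an index with $|x_k|\ge|z_k|/2$ and one with $|v_k|\ge|z_k|/2$. This proves the first two divergence statements, and also $\limsup_k|y_k|^{1/k}>1$.

For the gap, (6) and (13) give

$$\mathcal G(\bar X^N,\bar Y^N)\ge\frac{\lambda-\alpha}2|\bar X^N|^2,\qquad \bar X^N=\frac{y_{N+1}-y_1}{cS_N}.$$

Since $t_k$ is bounded, $\sigma_k\le C\beta_k^{-1/2}$ and $\tau_k\le C\beta_k^{1/2}$. Thus

$$\beta_{k+1}^{-1/2}\le(1+C\tau_k)\beta_k^{-1/2}\le\beta_k^{-1/2}+C.$$

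So $S_N=O(N^2)$, and the third statement follows. ∎

### B.4 Proof of Theorem 4.1

We use the sawtooth. The choice $\rho=\omega^{3/4}$ ensures that both $\omega/\rho$ and $\rho^2/\omega$ tend to zero.

Consider first a normalized revolution without backtracking. There $t_k=\sqrt{\beta_{k-1}/\beta_k}\,t_{k-1}$, so $t_k=t(1+O(\omega^2))$ for some $t\asymp\omega$. Fix a pass. Upper signs refer to outward passes and lower signs to inward passes. Put $r=e^{\pm\varepsilon}$.

**Step 1: One tooth.** Let $a_0,a_1,\dots$ be the jump points of $m$ in the order in which the pass meets them. At each of them $m$ jumps from the same value $m^-$ to $rm^-$. Let step $k_j$ be the first to reach or cross $a_j$, and define its *phase* by

$$\phi_j=(x_{k_j+1}-a_j)/s_{k_j}\in[0,1).$$

We have $k_{j+1}-k_j\asymp\rho/\omega$, and $|m'|=O(1/\rho)$ between jumps. By (14), up to $o(1)$,

$$m_{k_j}=m^-,\qquad m_{k_j+1}=m^-(1+(r-1)\phi_j),\qquad m_{k_j+2}=rm^- .$$

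For $k_j+2\le k<k_{j+1}$, the quantity $m_{k+1}/m_k-1$ is $O(\omega/\rho)$, so it equals $\log(m_{k+1}/m_k)+O(\omega^2/\rho^2)$. These terms therefore sum to $-\log r+o(1)$. Consequently

$$
\sum_{k_j\le k<k_{j+1}}\Big(\frac{m_{k+1}}{m_k}-1\Big)=d_r(\phi_j)+o(1), \tag{16}
$$

where

$$d_r(\phi)=(r-1)\phi+\frac r{1+(r-1)\phi}-1-\log r .$$

The absolute values of the terms in (16) have a bounded sum. On the same range, $u_k=-tv_{k_j}(1+O(\rho))$ and $x_{k+1}=a_j+O(\rho)$. Hence

$$
\sum_{k_j\le k<k_{j+1}}\Pi_k=\pm t\,|a_j|\,w(a_j)\big(d_r(\phi_j)+o(1)\big). \tag{17}
$$

**Step 2: The phases.** By self-similarity, $|P(a_{j+1})-P(a_j)|=p\rho|a_j|$, where $p\asymp1$ is constant along the pass. Define

$$\Theta_j=\frac{P(a_{j+1})-P(a_j)}{-tv_{k_j}}=\frac{p\rho|a_j|}{t|v_{k_j}|}.$$

Sum (11) over $k_j\le k<k_{j+1}$, write $m_{k+1}s_k=u_km_{k+1}/m_k$, and divide by $-tv_{k_j}$. The variation of $u_k$ causes a total error $O(\rho^2/\omega)=o(1)$. By (16),

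$$\frac{P(x_{k_{j+1}})-P(x_{k_j})}{-tv_{k_j}}=k_{j+1}-k_j+d_r(\phi_j)+o(1).$$

Also $P(a_j)-P(x_{k_j})=(1-\phi_j+o(1))u_{k_j}$, and likewise at $j+1$. It follows that

$$
\phi_{j+1}-\phi_j=(k_{j+1}-k_j)-\Theta_j+d_r(\phi_j)+o(1). \tag{18}
$$

In particular $k_{j+1}-k_j=\Theta_j+O(1)$. So (10) gives

$$|v_{k_{j+1}}|-|v_{k_j}|=\mp t|a_j|\Theta_j(1+o(1)).$$

Since $|a_{j+1}|=e^{\pm\rho}|a_j|$, we obtain

$$
\Theta_{j+1}-\Theta_j=\pm\frac{p\rho^2}{t}\,\frac{|a_j|}{w(a_j)}\Big(1+\frac{pa_j^2}{w(a_j)^2}\Big)(1+o(1)). \tag{19}
$$

Split the jumps into consecutive blocks. A block starting at $j_0$ has length $n$, the integer part of the reciprocal of the modulus of the leading term in (19) at $j_0$. Then $n\asymp\omega/\rho^2\to\infty$, while the block covers a distance $O(n\rho)=o(1)$. On the block we therefore have $\Theta_{j_0+i}=\Theta_{j_0}\pm i/n+o(1)$, and (18) becomes

$$
\phi_{j_0+i+1}-\phi_{j_0+i}\equiv-\Theta_{j_0}\mp i/n+d_r(\phi_{j_0+i})+o(1)\pmod1. \tag{20}
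$$

**Step 3: Averaging.** Direct computation gives

$$d_r(0)=d_r(1)=r-1-\log r,\qquad d_r''(\phi)=\frac{2r(r-1)^2}{(1+(r-1)\phi)^3}.$$

So $d_r$ extends to a continuous periodic function. With absolute constants, $|d_r|\le C\varepsilon^2$ and, after two integrations by parts, $|\hat d_r(j)|\le C\varepsilon^2/j^2$.

Apply Lemma A.1 to (20) with $\zeta=2C\varepsilon^2$. On each block, the mean of $d_r(\phi_j)$ is within $C_*\varepsilon^{7/2}+o(1)$ of

$$\bar d_r=\int_0^1d_r=\frac{r-1}2+\frac{\log r}{r-1}-1,$$

where $C_*$ is absolute. The two directions differ:

$$\bar d_{e^\varepsilon}-\bar d_{e^{-\varepsilon}}=\sinh\varepsilon-\varepsilon\ge\varepsilon^3/6 .$$

The weights $|a_j|w(a_j)$ in (17) are constant on a block up to $o(1)$, and $\rho\sum_j|a_j|w(a_j)$ is a Riemann sum of $w$. The incomplete block and the ends of a pass contribute $O(n\omega)=o(\omega/\rho)$. Also $\sum_k\Delta_k=O(\omega)=o(\omega/\rho)$. Summing over the four passes and using (12) and Lemma 5.2, we get

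$$
E'-E\ge\frac t\rho\Big(\frac{\varepsilon^3}6-2C_*\varepsilon^{7/2}\Big)\int_Jw\,dx-(C\nu+o(1))\frac\omega\rho .
$$

Choose $\varepsilon$ so small that the bracket is positive, $\kappa\alpha<C_M$, and $(\kappa\lambda-\alpha)/(\lambda-\alpha)\le\bar\kappa$. This is possible because $\lambda\to M_1>\alpha$ as $\varepsilon\to0$. Since $E\ge1$, the integral $\int_Jw$ is bounded below for small $\nu$. Choosing $\nu$ and then $\omega$ small, we obtain

$$\log(E'/E)\ge c_1\omega/\rho,$$

with $c_1>0$ independent of $\omega$.

**Step 4: Backtracking.** By Lemma 5.2, every revolution satisfies $\log(E'/E)\ge-C\omega/\rho$. With the smallest trial steps, $\log t_k$ rises by $O(\omega^3)$ per iteration, and each backtrack lowers it by $\log(1/\mu)$. Since $t_k\asymp\omega$, at most $C(1+\omega^2N)$ of the first $N$ revolutions contain a backtrack. Over these $N$ revolutions, the logarithm of the energy grows by at least

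$$\frac\omega\rho\big(c_1N-C(1+\omega^2N)\big)\ge\frac{c_1\omega}{2\rho}N-\log2$$

for small $\omega$. Lemma 5.3 completes the proof. ∎

### B.5 Proof of Theorem 4.2

We use the plateau profile and a normalized revolution. The cells $(-q)^j[1,q^2)$, $j\in\mathbb Z$, partition $\mathbb R\setminus\{0\}$. Put

$$w_j=w((-q)^j),\qquad w_j'=w(B(-q)^j).$$

We assign the step that crosses the jump at $(-q)^j$, and the step after it, to cell $j$. By Lemma 5.2, the indices outside the passes and the cells with $q^j\le2\nu$ or $w_j\le2\nu$ affect the energy by at most $(C\nu+o(1))\omega$.

The number of remaining cells is bounded in terms of $\nu$. Fix one of them and put $a=q^j$. We estimate its contribution over both passes. *All contributions in Steps 1–3 are divided by $\omega$, and all estimates hold up to $o(1)$.*

**Step 1: Gain at the jump.** Let step $k$ cross the jump outward. The values $m_k,m_{k+1},m_{k+2}$ are $1,\bar m,R^2$ for some $\bar m\in[1,R^2]$. By (8), $\Pi_k+\Pi_{k+1}$ contributes at least

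$$\mu aw_j(\bar m-1+R^2/\bar m-1)\ge2\mu(R-1)aw_j .$$

On the inward pass, let $\omega T$ be the largest value of $t_i$ on the plateau, so that $T\le R$. If step $k$ crosses the jump, the three values are $R^2,\bar m,1$, with a new $\bar m$. Iterating (8) along the plateau gives

$$t_k/\omega\ge\min\{T,\mu R\}\ge\mu T,\qquad t_{k+1}/\omega\ge\mu\min\{T,\sqrt{\bar m}\}\ge\mu T\bar m/R^2 .$$

So $\Pi_k+\Pi_{k+1}$ contributes at least

$$\mu Taw_j\Big(1-\frac{\bar m}{R^2}+\frac{\bar m}{R^2}\Big(1-\frac1{\bar m}\Big)\Big)=\mu T(1-R^{-2})aw_j .$$

**Step 2: Loss on the ramp.** By (8) and (14), on the ramp

$$|\Pi_k|/\omega\le(B'aw_j'+o(1))\,|m_{k+1}-m_k|/\sqrt{m_k}.$$

There the values $m_k$ change by $O(\omega)$ per step and are monotone up to errors $O(\omega^2)$. Since $\int_1^{R^2}s^{-1/2}ds=2(R-1)$, the two passes lose at most $4(R-1)B'aw_j'$. Away from the ramp and the jump, $\Pi_k=O(\omega^3)$, which is negligible.

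**Step 3: Dissipation.** Except at $O(1)$ indices, (10) and (14) give

$$\Delta_k=\frac{t_k}2\big(|v_k||s_k|+|x_k||v_{k+1}-v_k|\big)+o(\omega^2).$$

Both $|x_k|$ and $|v_k|$ are monotone on a pass. Using (8), the terms $\Delta_k$ contribute at most:

- $\frac R2a\big((2B-1)w_j-Bw_j'\big)$ on the plateau, outward;
- $\frac T2a(2B-1)w_j$ on the plateau, inward;
- $2q^2aw_j'$ on the floor, over both passes;
- $R(B'-B)aw_j'+\iota a^2\mathbf 1_{w_j'>0}$ on the ramp, over both passes, where $\iota=R^2B'\sqrt{B'^2-B^2}$.

The last bound uses that $w$ drops by at most $aR\sqrt{B'^2-B^2}$ across the ramp.

**Step 4: Summation.** Take the worst case of $T\in[0,R]$ and define

$$G=2\mu(R-1)-R\big(B-\tfrac12\big)-R\big[B-\tfrac12-\mu(1-R^{-2})\big]_+,$$
$$\Lambda=4(R-1)B'-\tfrac12RB+2q^2+R(B'-B)>0 .$$

The omitted cells have $\sum q^jw_j\le C\nu$, so they can be put back into the sum. We obtain

$$
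\frac{E'-E}\omega\ge F-C\nu-o(1),\qquad F=\sum_{j\in\mathbb Z}q^j(Gw_j-\Lambda w_j')-\iota\sum_{j\le n}q^{2j}. \tag{21}
$$

Here $n$ is the largest index with $w_n'>0$, so $q^{2n}\asymp1$. It remains to bound $F$ below, uniformly in $E$.

Take $B'$ so close to $B$ that $R^2(B'^2-B^2)\le1$. Then $2(V(q^2)-V(B))\le q^4$. Since $V(-qx)=q^2V(x)$, it follows that

$$w_j'\le w_{j+2}+q^{j+2}.$$

Put $U=R^2(B^2-1)=2(V(B)-V(1))$ and assume $U>q^2$. From $V(q^2)=q^4V(1)$ we get $2(q^4-1)V(1)\le U+q^4$. As $E>q^{2n}V(B)$,

$$w_{n+1}^2\ge2q^{2n}\big(V(B)-q^2V(1)\big)\ge q^{2n}W^2,\qquad W:=\sqrt{\frac{q^2(U-q^2)}{q^2+1}} .$$

The sequence $w_j$ is non-increasing, so $\sum_jq^jw_j\ge q^{2n+2}W/(q-1)$. If $G\ge\Lambda/q^2$, inserting the bound on $w_j'$ for $j\le n$ gives

$$
F\ge\frac{q^{2n+2}}{q-1}\left[\Big(G-\frac\Lambda{q^2}\Big)W-\frac{\Lambda q^2+\iota}{q+1}\right]. \tag{22}
$$

**Step 5: Choice of constants.** The bracket in (22) is continuous in $B'$. It therefore suffices to make it positive at $B'=B$, where $\iota=0$, and then to fix $B'$ slightly larger than $B$.

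For $\mu\ge0.7$, take $R=70$, $B=6/5$ and $q=4$. Then

$$G\ge47.59,\qquad\Lambda=321.2,\qquad U=2156,\qquad W>44 .$$

The bracket exceeds $27\cdot44-1028>0$, and $\kappa=4900$.

For general $\mu>1/3$, fix $B$ and $q$ and let $R\to\infty$. Then

$$G/R\to G_\infty=\min\{2\mu-B+\tfrac12,\ 3\mu-2B+1\},\qquad \Lambda/R\to\tfrac72B,$$

and $W/R$ has a positive limit. Choose $B>1$ with $G_\infty>0$, and then $q$ with $q^2>\max\{B,\,7B/(2G_\infty)\}$. The first term in the bracket grows like $R^2$ and the second like $R$. So the bracket is positive for some $R$ depending only on $\mu$. Set $\kappa_\mu=R^2$.

In both cases $F$ is bounded below by a positive constant. Choosing $\nu$ and then $\omega$ small in (21), every revolution satisfies $E'\ge(1+c_2\omega)E$ with $c_2>0$, whatever the trial steps. Lemma 5.3 completes the proof. ∎

### B.6 Proof of Corollary 4.3

Take a divergent run from Theorem 4.1. For each $N$, freeze the metric by setting $M_k=M_N$ for $k\ge N$. This leaves the first $N$ iterations unchanged. Assumption 1 then holds with $\eta_k=\kappa-1$ for $1\le k<N$ and $\eta_k=0$ afterwards. The assumed bound gives

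$$\Psi\big((\kappa-1)(N-1)\big)\,\mathcal E_1\ge\sigma_1\,\mathcal G(\bar X^N,\bar Y^N).$$

Neither $\mathcal E_1$ nor $\sigma_1$ depends on $N$, and the right-hand side grows geometrically along a subsequence. ∎
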